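# Repeated Insertion Approximates Mallows Posteriors to Within One Nat per Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mallows model conditioned on pairwise comparisons is hard to evaluate, and it is often replaced by AMP, a sampler that inserts the alternatives one at a time into positions allowed by the evidence. AMP performs well in experiments, but it is very inaccurate on some inputs, and no general estimate of its error is known. We ask how accurate it is when the evidence is generated by the model. We show that its expected Kullback–Leibler error is less than one nat per alternative and at most the expected entropy of the posterior. This holds at every dispersion and for every querying scheme, adaptive or not, that ignores the names of the alternatives. The linear order is optimal, and a linear bound also holds for the logarithm of the largest importance weight. For the uniform prior on $m$ alternatives, we prove that a random insertion order gives importance weights with second moment at most $2^m$ for every partial order, and that the base 2 is optimal. The same inequality shows that binary insertion in random order completes any partial ranking within twice the information-theoretic number of comparisons, in expectation.

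**Keywords:** Mallows models, repeated insertion, linear extensions, entropy, importance sampling

## 1. Introduction

A system that has seen a few of a user's pairwise comparisons must often reason about the rest of her ranking. Under a Mallows prior (Mallows, 1957), the relevant distribution is the prior restricted to the rankings that agree with those comparisons. Computing its probabilities is #P-hard. Lu and Boutilier (2014) therefore proposed an approximation, AMP, which inserts the alternatives in the order of the reference ranking and skips positions that contradict the evidence. It runs in quadratic time, and the probability of each output is known exactly. It drives their learning algorithm, their likelihood estimator and their Metropolis sampler MMP.

The accuracy of AMP is poorly understood. Lu and Boutilier prove that it is exact for partitioned preferences. They also give an input on which its KL-divergence exceeds the entropy of the posterior by a factor of order $m/\log m$, where $m$ is the number of alternatives. Yet on small simulated instances the divergence is only a few percent of the entropy. Since AMP never looks ahead, it is not clear that this behavior should survive as $m$ grows.

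We ask what AMP loses *when the evidence comes from the model*. Our main result is that

$$\mathbb E\,\mathrm{KL}(\text{posterior}\,\|\,\text{AMP})\ \le\ \min\Big\{\ln\frac{m^m}{m!},\ \ \mathbb E\,\mathrm{Entropy}(\text{posterior})\Big\}$$

whenever the process that selects comparisons treats the alternatives symmetrically. The first term is less than $m$. Thus, as a predictor of the user's full ranking, AMP has a log-loss within a factor of two, and within one nat per alternative, of the Bayes optimum. Nothing is assumed about the dispersion, the number of comparisons, or the shape of the partial order they form. Without symmetry, the error can be of order $m\log m$.

We also bound the largest ratio between posterior and AMP probabilities, which governs the convergence of MMP. For the uniform prior, we determine the exact worst-case exponential rate of the variance of importance sampling with a shuffled insertion order.

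Section 2 fixes notation and reviews earlier work. Section 3 proves the main bound and shows that its order cannot be improved. Section 4 treats the largest ratio, and Section 5 the uniform prior. Section 6 gives an application to preference elicitation, and Section 7 lists open questions.

## 2. Preliminaries

We first recall the Mallows posterior and AMP. We then describe the observation models covered by our results, and discuss related work.

### 2.1 Ordinal Preferences

Let $A$ be a set of $m$ alternatives. For a ranking $r=r_1\cdots r_m$, we write $r(x)$ for the position of $x$, with position 1 at the top, and $r_{-x}$ for $r$ with $x$ deleted. The Kendall-tau distance $d(r,\sigma)$ counts the pairs that $r$ and $\sigma$ order differently.

We identify a consistent set $v$ of comparisons with its transitive closure, a partial order $\succ$ on $A$. Its set of linear extensions is $\Omega(v)$. Its restrictions to $B\subseteq A$ and to $A\setminus\{x\}$ are $v|_B$ and $v-x$. A *chain* is a set of pairwise comparable alternatives. Entropies are in nats.

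### 2.2 Mallows Posteriors and AMP

Fix a dispersion $\phi=e^{-\lambda}\in(0,1]$, and let $z_k=1+\phi+\dots+\phi^{k-1}$. The Mallows model with reference ranking $\sigma$ gives $r$ probability $\phi^{d(r,\sigma)}/Z$, where $Z=z_1\cdots z_m$. The posterior given $v$ is

$$P_v(r)=\frac{\phi^{d(r,\sigma)}}{Z_v(\sigma)}\quad(r\in\Omega(v)),\qquad Z_v(\sigma)=\sum_{s\in\Omega(v)}\phi^{d(s,\sigma)} .$$

AMP inserts $\sigma_1,\dots,\sigma_m$ in turn. When $\sigma_i$ arrives, the current ranking has $i$ *slots*. The *depth* of a slot is the number of alternatives below it, and its *weight* is $\phi^{\text{depth}}$. A slot is *valid* if placing $\sigma_i$ there agrees with $v$. The valid slots form a nonempty interval, the *window*, and AMP picks one of them with probability proportional to its weight.

Consider the run that outputs a given $r\in\Omega(v)$. When $x$ is inserted, let $a_x$ and $b_x$ be the numbers of valid slots above and below the chosen one. Let $w_x=a_x+b_x+1$ be the size of the window and $M_x$ its total weight. The depths of the chosen slots sum to $d(r,\sigma)$, so AMP outputs $r$ with probability

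$$\hat P_v(r)=\frac{\phi^{d(r,\sigma)}}{\prod_x M_x}=\prod_x\frac{\phi^{b_x}}{z_{w_x}} . \tag{1}$$

We write $H$ for the entropy of $P_v$, and we study three measures of error:

$$D=\mathrm{KL}(P_v\,\|\,\hat P_v),\qquad V=\sum_{r\in\Omega(v)}\frac{P_v(r)^2}{\hat P_v(r)},\qquad R=\max_{r\in\Omega(v)}\frac{P_v(r)}{\hat P_v(r)} .$$

All are functions of $(v,\sigma)$, and $D\le\ln V\le\ln R$. Lu and Boutilier report $D/H$ in their experiments. The relative variance of their one-sample estimator of $Z_v(\sigma)$ is $V-1$.

### 2.3 Neutral Models of Incomplete Preferences

An agent's ranking $r$ is drawn from the Mallows model, and evidence $v$ is then generated from $r$. We write $\mathbb E$ for expectation under this process.

**Definition 1** *An observation model is* neutral *if $P(v\mid r)=f(v)\,\mathbf 1[r\in\Omega(v)]$ for a function $f$ that is unchanged when the alternatives are renamed.*

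The model of Lu and Boutilier, in which each pair is revealed independently with probability $\alpha$, is neutral. We call it the *$\alpha$-model*. Top-$t$ lists, rankings of random subsets and choices from random subsets are also neutral. So is any adaptive scheme of comparison queries that is run on randomly renamed alternatives, because a leaf of a decision tree is reached exactly when $r$ agrees with the answers on its path.

Neutrality lets us fix the evidence and randomize the reference ranking instead. For a partial order $v$, let $\mathbb E_v$ denote expectation when *$r$ is uniform on $\Omega(v)$ and $\sigma$ is drawn from the Mallows model with reference ranking $r$*. Under this law, $r$ given $\sigma$ has distribution $P_v$.

**Proposition 2** *Let $\Phi(v,\sigma)$ be invariant under renaming the alternatives in both arguments simultaneously. For a neutral model with any reference ranking,*

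$$\mathbb E\,\Phi=\sum_v c_v\,\mathbb E_v\Phi,\qquad\text{where } c_v=\frac{f(v)\,|\Omega(v)|}{m!}\ \text{ and }\ \sum_vc_v=1 .$$

**Proof** We have $\mathbb E\Phi=\sum_v f(v)Z_v(\sigma)\Phi(v,\sigma)/Z$. By invariance this does not depend on $\sigma$, so we may average it over all $m!$ reference rankings. Under $\mathbb E_v$, the probability of $\sigma$ is $Z_v(\sigma)/(Z|\Omega(v)|)$, which gives the formula. Taking $\Phi=1$ gives $\sum_v c_v=1$. ■

We will use the following description of $\mathbb E_v$. Let $\tau(p)=\sigma(r_p)$ be the time at which $r_p$ is inserted. Then $d(r,\sigma)$ is the number of inversions of $\tau$, so *$\tau$ is independent of $r$*. Put

$$N_p=|\{q>p:\tau(q)<\tau(p)\}|.$$

The map $\tau\mapsto(N_p)_p$ is a bijection onto $\prod_p\{0,\dots,m-p\}$, and $\sum_pN_p=d(r,\sigma)$. Hence $N_p$ is distributed as $\Gamma_{m-p+1}$, where $\Gamma_w$ takes the value $k\in\{0,\dots,w-1\}$ with probability $\phi^k/z_w$. For such $k$,

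$$\Pr(\Gamma_w\ge k)=\phi^k z_{w-k}/z_w\le\phi^k. \tag{2}$$

The entropy of $\Gamma_w$ is $\eta(w)=\lambda\,\mathbb E\Gamma_w+\ln z_w$.

### 2.4 Related Work

The closest result is Corollary 20 of Lu and Boutilier (2014). It bounds $\hat P_v(r)/P_v(r)$ in terms of $\prod_xM_x$, but does not estimate that product. Ping et al. (2020) show that AMP can be a poor proposal for multimodal posteriors, and they combine several AMP proposals. Kenig et al. (2018) give an exact inference algorithm whose cost depends on a width parameter. We know of no earlier upper bound on the divergence of AMP that is linear in $m$ uniformly over dispersions and shapes of evidence.

When $\phi=1$, the posterior is uniform on the linear extensions. It can then be sampled in polynomial time by Markov chains (see Wang, 2026), so our results for this case are about the quality of insertion and do not give a faster sampler. Beichl and Jensen (2019) study a different sequential importance sampler for linear extensions.

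Kahn and Kim (1995) and Cardinal et al. (2013) show that a convex program based on graph entropy approximates $\ln|\Omega(v)|$ within an additive $m$ and within a factor of two, respectively. Our main bound has the same form, but it concerns the log-loss of AMP and holds at every dispersion.

Several of our tools are borrowed. Revealing coordinates in random order is familiar from Radhakrishnan's (1997) proof of Brégman's theorem and from importance sampling of matchings (Alimohammadi et al., 2023). We use the erasure entropy of Verdú and Weissman (2008) and the inequality of Han (1978). Aires and Kahn (2025) study the window of an element in a complete linear extension, and they apply the volume inequality that we quote as Theorem 13. Our Proposition 3 and Theorem 14 connect these complete windows to the ones that AMP meets during insertion.

## 3. The Divergence of AMP

We compare both AMP and the posterior with an easier task: placing one alternative when the order of all the others is known. Section 3.1 shows that AMP's log-loss is at most a sum of terms attached to these $m$ tasks. Section 3.2 shows that this sum is not much larger than the posterior entropy. Sections 3.3 and 3.4 give the resulting bound and its limits.

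### 3.1 Comparing Windows

Let $a_x^*,b_x^*,w_x^*$ be the values that $a_x,b_x,w_x$ would take if $x$ were inserted last. Thus $a_x^*$ and $b_x^*$ are the lengths of the maximal runs of alternatives incomparable with $x$ immediately above and below $x$ in $r$. The number $w_x^*$ depends only on $r_{-x}$.

For a particular $r$, the window $w_x$ can be far larger than $w_x^*$, since the alternatives that confine $x$ may not have arrived yet. On average the comparison goes the other way.

**Proposition 3** *For every $x$ and every function $g$ that is nondecreasing in both arguments,*

$$\mathbb E_v\,g(a_x,b_x)\le\mathbb E_v\,g\big(a_x^*,\ \min\{b_x^*,N_{r(x)}\}\big).$$

**Proof** Condition on $\tau$ and on the prefix $r_1\cdots r_p$ that ends with $r_p=x$. This fixes $a_x$. Since $\tau$ is independent of $r$, the rest of $r$ is uniform over the completions that agree with $v$.

Let $p_1<\dots<p_N$, where $N=N_p$, be the positions $q>p$ with $\tau(q)<\tau(p)$. Then $b_x\le N$. For $k\le N$, we have $b_x\ge k$ exactly when positions $p_1,\dots,p_k$ hold alternatives incomparable with $x$. Likewise $b_x^*\ge k$ exactly when positions $p+1,\dots,p+k$ do. We construct an injection from completions of the first kind to completions of the second kind.

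Each alternative outside the prefix belongs either to $U=\{u:x\succ u\}$ or to the set $I$ of those incomparable with $x$. By transitivity, no $u\in U$ and $y\in I$ satisfy $u\succ y$. A completion is specified by an ordering of $U$, an ordering of $I$, and a word in the letters $\mathsf U,\mathsf I$ that interleaves them.

Keep the two orderings, and move the letters $\mathsf I$ at positions $p_1,\dots,p_k$ to the front of the word. This map is injective because the positions $p_1,\dots,p_k$ are fixed. For every $j$, the number of letters $\mathsf I$ before the $j$th letter $\mathsf U$ does not decrease. Hence the only pairs that change order are those in which a member of $I$ rises above a member of $U$, and the new completion agrees with $v$.

Conditionally, then, $b_x$ is stochastically dominated by $\min\{b_x^*,N_p\}$. It follows that

$$\mathbb E_v\,g(a_x,b_x)\le\mathbb E_v\,g\big(a_x,\min\{b_x^*,N_{r(x)}\}\big).$$

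Now condition instead on $\tau$ and on the suffix of $r$ that begins with $x$. This fixes the second argument of $g$. The mirror image of the injection shows that $a_x$ is conditionally dominated by $a_x^*$. ■

**Proposition 4** $\ \mathbb E_v[D+H]\le\sum_x\mathbb E_v\,\eta(w_x^*)$.

**Proof** The left side is $\mathbb E_v[-\ln\hat P_v(r)]$. By Equation 1 and Proposition 3 with $g(a,b)=\lambda b+\ln z_{a+b+1}$, it is at most

$$\sum_x\mathbb E_v\big[\lambda\min\{b_x^*,N_{r(x)}\}+\ln z_{w_x^*}\big].$$

Given $r_{-x}$, the number $w=w_x^*$ is fixed and $b_x^*$ is uniform on $\{0,\dots,w-1\}$. Since $\tau$ is independent of $r$, Equation 2 gives, for $1\le k<w$,

$$\Pr\big(\min\{b_x^*,N_{r(x)}\}\ge k\ \big|\ r_{-x}\big)\le\phi^k\,\frac{w-k}{w}\le\phi^k\,\frac{z_{w-k}}{z_w}=\Pr(\Gamma_w\ge k).$$

The second inequality holds because $z_j/j$ is nonincreasing in $j$. The conditional expectation of the bracket is therefore at most $\lambda\,\mathbb E\Gamma_w+\ln z_w=\eta(w)$. ■

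### 3.2 Erasure Entropy of Rankings

The *erasure entropy* of a random ranking $r$ is $\sum_xH(r\mid r_{-x})$. We bound it from below for Mallows posteriors, and from above for all distributions.

**Proposition 5** *Fix $v$ and $\sigma$, and draw $r$ from $P_v$. Then $H(r\mid r_{-x})$ is at least the expected value of $\eta(w_x^*)$.*

**Proof** Given $r_{-x}$, the alternative $x$ occupies one of $w=w_x^*$ consecutive slots. The probabilities of adjacent slots differ by a factor $\phi^{\pm1}$. Sort these probabilities as $q_1\ge\dots\ge q_w$.

For $j<w$, one of the $j$ likeliest slots is adjacent to one of the others, so $q_{j+1}\ge\phi q_j$. Thus $q_j/\phi^{j-1}$ is nondecreasing, and $q_j-\phi^{j-1}/z_w$ changes sign at most once, from negative to positive. These differences sum to zero, so their partial sums are nonpositive. Hence $q$ is majorized by the law of $\Gamma_w$, and its entropy is at least $\eta(w)$ by Schur concavity. ■

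**Proposition 6** *Every random ranking $r$ of $m$ alternatives satisfies*

$$\sum_xH(r\mid r_{-x})\le H(r)+\min\Big\{H(r),\ \ln\frac{m^m}{m!}\Big\}.$$

**Proof** List the alternatives as $x_1,\dots,x_m$. Let $S_i$ record how $r$ compares $x_i$ with $x_1,\dots,x_{i-1}$, and let $T_i$ do the same for $x_{i+1},\dots,x_m$. The ranking $r_{-x_i}$ determines $S_1,\dots,S_{i-1}$ and $T_{i+1},\dots,T_m$. Together with $S_i$ and $T_i$, it determines $r$. Hence

$$H(r\mid r_{-x_i})\le H(S_i\mid S_1,\dots,S_{i-1})+H(T_i\mid T_{i+1},\dots,T_m).$$

By the chain rule, the right sides sum to $2H(r)$.

For the other bound, draw $m$ independent uniform points in $[0,1]$, independently of $r$. Let $X_x$ be the $r(x)$th smallest. The vector $X$ has differential entropy $h(X)=H(r)-\ln m!$. The vector $X_{-x}$ determines $r_{-x}$, and each value of $r_{-x}$ confines it to a set of volume $1/(m-1)!$. So $h(X_{-x})\le H(r_{-x})-\ln(m-1)!$. Han's inequality $(m-1)h(X)\le\sum_xh(X_{-x})$ now gives

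$$\sum_x\big(H(r)-H(r_{-x})\big)\le H(r)+m\ln m-\ln m!. \qquad ■$$

### 3.3 The Main Bound

**Theorem 7** *For every partial order $v$ and every $\phi\in(0,1]$,*

$$\mathbb E_vD\le\min\Big\{\mathbb E_vH,\ \ln\frac{m^m}{m!}\Big\}.$$

*Consequently $\mathbb ED\le\min\{\mathbb EH,\ \ln(m^m/m!)\}$ for every neutral model and every reference ranking.*

**Proof** Apply Propositions 5 and 6 for each $\sigma$, and average over $\sigma$. With Proposition 4, this gives

$$\mathbb E_v[D+H]\le\sum_x\mathbb E_v\,\eta(w_x^*)\le\mathbb E_vH+\min\Big\{\mathbb E_vH,\ \ln\frac{m^m}{m!}\Big\}. \tag{3}$$

The second statement follows from Proposition 2. ■

The error is thus negligible relative to the entropy whenever the entropy per alternative is large. In the $\alpha$-model this can be made explicit.

**Corollary 8** *In the $\alpha$-model, let $\ell=\min\{m,\,1/\alpha,\,1/(1-\phi)\}$. If $\ln\ell>2.5$, then*

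$$\frac{\mathbb ED}{\mathbb EH}\le\frac1{\ln\ell-2.5}.$$

**Proof** Mixing the laws $\mathbb E_v$ with weights $c_v$ amounts to drawing $r$ uniformly and revealing each pair with probability $\alpha$. Fix $r$, an integer $k<m$, and $k+1$ consecutive positions that include $r(x)$. If $w_x^*\le k$, one of these positions holds an alternative comparable with $x$. One of them then holds an alternative whose comparison with $x$ was revealed directly. Hence $\Pr(w_x^*\le k)\le k\alpha\le k/\ell$.

It follows that $\min\{w_x^*,\ell\}$ dominates a uniform variable on $[0,\ell]$, so its expected logarithm is at least $\ln\ell-1$. Moreover $\eta(w)\ge\ln z_w$ and $z_w\ge(1-1/e)\min\{w,\ell\}$. The second inequality in Equation 3 gives

$$\mathbb EH\ge m\big(\ln\ell-2+\ln(1-1/e)\big)\ge m(\ln\ell-2.5),$$

while $\mathbb ED\le m$. ■

### 3.4 Lower Bounds

Theorem 7 fails if the evidence is arranged adversarially relative to $\sigma$, even when the two agree.

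**Example 1** *Let $m=2n$ and $\phi=1$. Let $v$ consist of the chains $x_1\succ\dots\succ x_n$ and $y_1\succ\dots\succ y_n$, and let $\sigma=x_1\cdots x_ny_1\cdots y_n$. Then $H\le m\ln2$.*

*Generate $r$ by giving each chain $n$ independent uniform scores, in decreasing order. For $j\ge2$, the score $S$ of $y_{j-1}$ satisfies $\mathbb E[1/S]=n/(n-j+1)$. Given $S$, the number $w_{y_j}-1$ is binomial with parameters $n$ and $S$. Hence*

$$\mathbb E\frac1{w_{y_j}}\le\mathbb E\frac1{(n+1)S}\le\frac1{n-j+1}.$$

*Also $w_{y_1}=n+1$. Jensen's inequality gives $D+H\ge\ln n!$, so $D\ge\frac m2\ln m-O(m)$.*

Under neutrality, linear growth is the right order, even in the $\alpha$-model. The proof uses cut points of a random partial order, as in Alon et al. (1994).

**Proposition 9** *For every $\alpha\in(0,1)$ and $\phi\in(0,1]$ there is $c>0$ such that $\mathbb ED\ge c(m-4)$ in the $\alpha$-model.*

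**Proof** The connected components of the incomparability graph of $v$ are totally ordered by $v$. Both $P_v$ and, by Equation 1, $\hat P_v$ are products over these components. So $D$ is the sum of the components' divergences.

Call a component *bad* if it consists of three alternatives that $\sigma$ orders as $xyz$ and its only relation is $x\succ z$. The posterior gives $xyz$ probability $1/(1+2\phi)$, whereas AMP gives it $1/(1+\phi)^2$. Each bad component therefore contributes the same positive amount to $D$.

Fix $p\le m-4$, and refer to alternatives by their positions in $r$. Consider the following event.

- The pairs $(p,p+1)$, $(p,p+2)$, $(p+1,p+3)$, $(p+2,p+4)$ and $(p+3,p+4)$ are revealed.
- The pairs $(p+1,p+2)$ and $(p+2,p+3)$ are not revealed.
- Each $q<p$ is compared with one of $q+1,\dots,p$, and each $q>p+4$ with one of $p+4,\dots,q-1$.

This event is independent of $r$ and has probability at least $\alpha^5(1-\alpha)^2\prod_{j\ge1}(1-(1-\alpha)^j)^2>0$. When it occurs, positions $p+1,p+2,p+3$ form a component. This component is bad if $\sigma$ and $r$ agree on it, which has probability at least $1/6$. Summing over $p$ proves the claim. ■

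## 4. The Largest Ratio and the Metropolis Sampler

Theorem 7 concerns typical rankings. We now show that, for typical evidence, AMP underweights *no* ranking by more than a factor $e^{O(m)}$. We need the following result, which also appears as Lemma 1 of Cardinal et al. (2013).

**Theorem 10 (Kahn and Kim 1995)** *For every partial order $v$ on $n$ alternatives, there is a random chain $C$ whose marginals $y_x=\Pr(x\in C)$ satisfy $\sum_x\ln(1/y_x)\le\ln|\Omega(v)|+n$.*

**Theorem 11** *For every $v$ and $\phi$, we have $\mathbb E_v\ln R\le25m$. The same bound holds for $\mathbb E\ln R$ in every neutral model.*

**Proof** Let $L=\min\{m,\lceil1/\lambda\rceil\}$, with $L=m$ if $\lambda=0$. Then $\lambda(L-1)\le1$ and $z_m\le2L$. Write $d=d(r,\sigma)$. Equation 2 gives $\mathbb E_vd\le m\min\{m,1/\lambda\}$, so $\mathbb E_vd\le mL$ and $\lambda\,\mathbb E_vd\le m$.

Cut $r$ into *blocks* of between $L$ and $2L-1$ consecutive alternatives. Replacing each block $B$ by any linear extension of $v|_B$ gives a member of $\Omega(v)$, and changes $d$ by at most $m(L-1)$. Hence

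$$\ln Z_v(\sigma)\ge\sum_B\ln|\Omega(v|_B)|-\lambda d-m. \tag{4}$$

By Equation 1, it remains to bound $\sum_x\ln M_x(s)$ simultaneously for all $s\in\Omega(v)$, where $M_x(s)$ refers to the run of AMP that outputs $s$.

*Grouping the alternatives.* For $x\in B$, let $t_x$ be the rank of $x$ among the members of $B$ under $\sigma$. Put $j(x)=\lfloor\log_2t_x\rfloor$ and $q(x)=\lceil\sigma(x)/L\rceil$. A *group* $G$ consists of all alternatives with the same $B$, $j$ and $q$. Within a block, write $u_j=2^j/|B|$ for $0\le j\le\log_2|B|$. Then $\sum_ju_j\le2$, and

$$\sum_x\ln\frac1{u_{j(x)}}\le\sum_B\sum_{t=1}^{|B|}\ln\frac{2|B|}t\le2m. \tag{5}$$

Call $y\in B$ *$j$-early* if $t_y<2^j$. For a chain $C\subseteq B$ and $x\in C$, walk along $C$ from $x$ in each direction, stopping just before the first $j$-early member or at the end of $C$. Let $K_j(x,C)$ be the number of members visited, including $x$. We claim that for every group $G$ with parameters $(B,j,q)$, every chain $C\subseteq B$ and every $s\in\Omega(v)$,

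$$\sum_{x\in G\cap C}\frac{M_x(s)}{K_j(x,C)}\le2eL. \tag{6}$$

To see this, let $T=\min\{qL,m\}$, and let $s'$ be the restriction of $s$ to $\sigma_1,\dots,\sigma_{T-1}$. Its slots have total weight $z_T\le2L$. The $j$-early members of $C$ are inserted before every member of $G$, and they cut these slots into intervals.

The window of $x\in G\cap C$ lies between the $j$-early members that enclose $x$ in $C$. Distinct slots of this window become disjoint nonempty sets of slots of $s'$, with depths larger by at most $L-1$. So $M_x(s)$ is at most $e$ times the weight of the corresponding interval. The members of $G\cap C$ that share an interval have the same value $K$ of $K_j$, and there are at most $K$ of them. This proves Equation 6.

In each block, take the random chain that Theorem 10 provides for $v|_B$. Its law depends on $r$ but not on $\sigma$. Let $\kappa_{x,j}$ be the mean of $K_j(x,C)$ over this chain, conditional on $x\in C$. Averaging Equation 6 over $C$ and applying Jensen's inequality gives

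$$\sum_{x\in G}\frac{y_xM_x(s)}{\kappa_{x,j}}\le2eL.$$

Apply the inequality of arithmetic and geometric means within each group. Together with Theorem 10 and Equation 4, this yields

$$\ln R\le\lambda d+2m+\sum_x\ln\kappa_{x,j(x)}+\sum_G|G|\ln\frac{2eL}{|G|}. \tag{7}$$

*The first sum.* Fix $r$. Since $B$ is consecutive in $r$, the restriction of $\sigma$ to $B$ follows the Mallows model with reference ranking $r|_B$. It can be generated from the top, choosing the $k$th highest remaining member of $r|_B$ with probability proportional to $\phi^{k-1}$. Each remaining member is thus chosen next with probability at least $\phi^{|B|-1}/|B|\ge e^{-2}/|B|$.

The probability that none of $k$ given members is $j$-early is therefore at most $\exp(-e^{-2}k(2^j-1)/|B|)$. Summing over $k$ in both directions along a chain gives, for $j\ge1$,

$$\mathbb E_v[\kappa_{x,j}\mid r]\le1+\frac{2e^2|B|}{2^j-1}\le\frac{31}{u_j}.$$

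The last bound also holds for $j=0$, since $K_0\le|B|$. So $\sum_ju_j^2\kappa_{x,j}$ has expectation at most 62. This sum is at least $u_{j(x)}^2\kappa_{x,j(x)}$. By Jensen's inequality and Equation 5, the first sum in Equation 7 has expectation at most $(\ln62+4)m\le8.2m$.

*The second sum.* Let $q_B=\lceil p_B/L\rceil$, where $p_B$ is the first position of $B$ in $r$. Put $\theta_G=u_je^{-|q-q_B|}$. These numbers sum to at most $4.4$ in each block, and there are at most $m/L$ blocks. Since $\ln t\le t$,

$$|G|\ln\frac L{|G|}\le L\theta_G+|G|\ln\frac1{\theta_G}.$$

We also have $|q(x)-q_B|\le|\sigma(x)-r(x)|/L+3$, and $\sum_x|\sigma(x)-r(x)|\le2d$ (Diaconis and Graham, 1977). With Equation 5, the second sum is at most

$$m\ln(2e)+4.4m+2m+3m+2d/L,$$

whose expectation is at most $13.1m$.

Equation 7 now gives $\mathbb E_v\ln R\le(3+8.2+13.1)m\le25m$. Proposition 2 gives the last statement. ■

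MMP is the Metropolis chain with independent proposals from AMP. The second largest eigenvalue of such a chain is $1-1/R$ (Liu, 1996), so its relaxation time is $R$. Since $\ln R\ge D$, Proposition 9 and Theorem 11 determine its order.

**Corollary 12** *In the $\alpha$-model with fixed $\alpha\in(0,1)$ and $\phi\in(0,1]$, the expected logarithm of the relaxation time of MMP is $\Theta(m)$.*

## 5. Sharp Bounds for the Uniform Prior

Throughout this section $\phi=1$. The posterior then does not depend on $\sigma$, so the insertion order is ours to choose. This case arises in the non-parametric estimator of Lu and Boutilier, who suggest an order from $\Omega(v)$. Example 1 shows that this can be a poor choice. We analyze a uniformly random order, which is the law of $\sigma$ under $\mathbb E_v$.

### 5.1 A Product Inequality

The next result combines Stanley's formula for the volume of the chain polytope with an inequality implicit in Meyer's work. See Aires and Kahn (2025, Theorem 5.5 and Equation 29). The case of 0–1 weights appears in Edelman et al. (1989).

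**Theorem 13 (Stanley 1986; Meyer 1986)** *If the numbers $\zeta_x\ge0$ sum to at most 1 on every chain of $v$, then $\sum_x\zeta_x|\Omega(v-x)|\le|\Omega(v)|$.*

**Theorem 14** *For every partial order $v$ and every fixed $r\in\Omega(v)$, a uniformly random insertion order $\sigma$ satisfies*

$$\mathbb E_\sigma\prod_x\frac{1+w_x}2\le|\Omega(v)|.$$

**Proof** We use induction on $m$, the case $m=1$ being trivial. If $x$ is inserted last, then $w_x=w_x^*$. The other windows are those of $v-x$ and $r_{-x}$ under a uniformly random order. The expectation is therefore at most

$$\sum_x\zeta_x|\Omega(v-x)|,\qquad\text{where }\ \zeta_x=\frac{1+w_x^*}{2m}=\frac{(1+a_x^*)+(1+b_x^*)}{2m}.$$

Let $C$ be a chain. For $x\in C$, take $x$ together with the $a_x^*$ alternatives immediately above it in $r$. Each such interval ends at $x$ and contains no other member of $C$, so the intervals are disjoint. Hence $\sum_{x\in C}(1+a_x^*)\le m$, and the same holds with $b_x^*$. Theorem 13 completes the induction. ■

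**Corollary 15** *For $\phi=1$ and every $v$, we have $\mathbb E_vV\le2^m$ and $\mathbb E_vD\le m\ln2$.*

**Proof** By Equation 1, $\mathbb E_vV=\mathbb E_v[\prod_xw_x]/|\Omega(v)|$, so Theorem 14 gives the first bound. The second follows from $D\le\ln V$ and Jensen's inequality. ■

### 5.2 Optimality of the Base

**Theorem 16** *Let $\phi=1$, and let $\gamma=0.577\ldots$ be Euler's constant. With maxima taken over partial orders on $m$ alternatives,*

$$\lim_{m\to\infty}\max_v(\mathbb E_vV)^{1/m}=2\qquad\text{and}\qquad\liminf_{m\to\infty}\max_v\frac{\mathbb E_vD}m\ge1-\gamma .$$

**Proof** By Corollary 15 we need only lower bounds. Let $v$ consist of $k$ unrelated chains of size $n$, so that $m=kn$. We let $k\to\infty$ and then $n\to\infty$. Other values of $m$ are handled by adding fewer than $n$ alternatives at the top in a fixed order, which changes neither $D$ nor $V$.

Give each chain a *configuration* of $n$ points $(X_j,T_j)\in[0,1]^2$, and assign its members to these points in order of $X_j$. Sorting all points by $X$ defines $r$, and sorting them by $T$ defines $\sigma$. If all points are independent and uniform, then $(r,\sigma)$ has the law of $\mathbb E_v$. Within one configuration, let $g_j$ be the length of the interval of $[0,1]\setminus\{X_i:T_i<T_j\}$ that contains $X_j$.

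*Windows for many chains.* Suppose more generally that the $k$ configurations are independent, with a bounded density $\rho$ under which each single point is uniform on the square. We claim that

$$\liminf_{k\to\infty}\frac1k\Big(\mathbb E_\rho\sum_x\ln w_x-\ln|\Omega(v)|\Big)\ge\ln n!+\mathbb E_\rho\sum_{j=1}^n\ln g_j. \tag{8}$$

Condition on one configuration. The window of its $j$th point has size $1+S$, where $S$ counts the points of the other chains in a rectangle of area $T_jg_j$. Thus $S$ is a sum of $k-1$ independent, identically distributed variables in $[0,n]$ with mean $nT_jg_j$. If $Y$ is one more independent copy, then by symmetry (with $0/0=0$),

$$\frac1k\ge\mathbb E\frac Y{Y+S}\ge nT_jg_j\,\mathbb E\frac1{n+S}.$$

Jensen's inequality gives $\mathbb E\ln(n+S)\ge\ln(mT_jg_j)$. The difference $\ln(n+S)-\ln(1+S)$ is bounded by $\ln n$ and tends to zero in probability. Equation 8 follows, because $\mathbb E_\rho\ln T_j=-1$ and

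$$\ln|\Omega(v)|=\ln\frac{m!}{(n!)^k}=m\ln m-m-k\ln n!+o(k).$$

*The divergence.* Take $\rho=1$, so that the bracket in Equation 8 is $\mathbb E_vD$. For the $i$th point in time order, $g$ is distributed as the sum of two of the $i+1$ spacings of $i$ uniform points. Its expected logarithm is $1-\sum_{l\le i}1/l$. The right side of Equation 8 is therefore

$$\sum_{i\le n}\Big(1+\ln i-\sum_{l\le i}\frac1l\Big)=(1-\gamma)n-O(\ln n).$$

*The second moment.* Join the ends of $[0,1]$ to form a circle, and define $g_j^\circ$ in the same way as $g_j$ but with arcs in place of intervals. View the points as being deleted in decreasing order of $T$. When $i\ge2$ points remain, deleting one merges two adjacent arcs $u,u'$, and that point has $g^\circ=u+u'$. These $i$ possible values sum to 2. So, for any positions of the points, the mean of $\prod_jg_j^\circ$ over time orders is

$$c_n=\prod_{i=2}^n\frac2i=\frac{2^{n-1}}{n!}.$$

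Take $\rho=\prod_jg_j^\circ/c_n$. Under $\rho$ the positions are independent and uniform, and each deletion selects a point with probability $(u+u')/2$. The density is invariant under rotations and under permutations of the points, and it depends on the times only through their order. Each single point is therefore uniform on the square. By Jensen's inequality,

$$\ln\mathbb E_vV\ge\mathbb E_\rho\sum_x\ln w_x-k\,\mathbb E_\rho\ln\rho-\ln|\Omega(v)|.$$

With Equation 8, this gives

$$\liminf_{k\to\infty}\frac1k\ln\mathbb E_vV\ge(n-1)\ln2-\mathbb E_\rho\sum_j\ln\frac{g_j^\circ}{g_j}. \tag{9}$$

*The cost of cutting the circle.* The earliest point contributes nothing to the last sum. For any other point, $g_j$ differs from $g_j^\circ=u+u'$ only if the origin lies in one of the two arcs. If it lies in the arc $u$, at distance $y$ from $X_j$, then $g_j^\circ/g_j\le u/y$. By rotation invariance we may treat the origin as uniform, and $\int_0^u\ln(u/y)\,dy=u$. So the subtracted term in Equation 9 is at most $\mathbb E_\rho\sum_jg_j^\circ$.

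Let $Q_i$ be the sum of the squared arc lengths when $i$ points remain. Then $\mathbb E_\rho Q_n=2/(n+1)$. Given their lengths, the arcs are in uniformly random cyclic order. This holds initially. It is preserved because the chance of merging two adjacent arcs does not depend on the order of the others.

For $i\ge3$, a given pair of arcs is thus adjacent with probability $2/(i-1)$ and merges with probability $(u+u')/(i-1)$. (This is the additive coalescent; see Pitman, 1999.) The merger increases $Q$ by $2uu'$, so the expected increase is

$$\frac2{i-1}\sum_uu^2(1-u)\le\frac{2Q_i}{i-1}.$$

Downward induction gives $\mathbb E_\rho Q_i\le2n/(i(i+1))$. Given the arcs, the point deleted when $i$ remain has mean $g^\circ$ equal to $\sum(u+u')^2/2\le2Q_i$, where the sum is over the $i$ points. Hence

$$\mathbb E_\rho\sum_jg_j^\circ\le\sum_{i=1}^n\min\Big\{1,\frac{4n}{i(i+1)}\Big\}=O(\sqrt n).$$

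The right side of Equation 9 is therefore at least $n\ln2-O(\sqrt n)$. Dividing by $n$ completes the proof. ■

## 6. Application to Preference Elicitation

Suppose that we know $v$ and wish to learn an agent's full ranking $r\in\Omega(v)$ by asking for further comparisons. This is the problem of sorting under partial information. Every algorithm needs at least $\log_2|\Omega(v)|$ expected comparisons on some $r$. Theorem 14 suggests a very simple one: *shuffle the alternatives, then insert each by binary search within its window*. Given the transitive closure as a table, this takes $O(m^2)$ time.

We implement the search as follows. If the window has $w\ge2$ slots, add a dummy slot if necessary to obtain an even number $w'$. Let $k=\lceil\log_2w'\rceil=\lceil\log_2w\rceil$. Split the slots into adjacent pairs, and fuse a uniformly random set of $w'-2^{k-1}$ pairs. This leaves $2^{k-1}$ cells. Find the correct cell with $k-1$ comparisons, and use one more if it is a fused pair.

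**Corollary 17** *For every $v$ and every $r\in\Omega(v)$, the expected number of comparisons is at most*

$$\min\big\{2\log_2|\Omega(v)|,\ \ \log_2|\Omega(v)|+1.09m\big\}.$$

**Proof** By Theorem 14 and Jensen's inequality, $\sum_x\log_2\frac{1+w_x}2$ has expectation at most $\log_2|\Omega(v)|$. A window of size one costs nothing. For $w\ge2$ we have $(1+w)/2\ge2^{k-2}+1\ge2^{k/2}$, so the search costs at most $k\le2\log_2\frac{1+w}2$. This gives the first bound.

Whichever slot is correct, the expected cost of the search is at most $k+1-2^k/w'$. Since $1+\theta-2^\theta<0.09$ on $[0,1]$, this is less than $\log_2w'+0.09\le\log_2\frac{1+w}2+1.09$. This gives the second bound. ■

For comparison, Fredman (1976) obtained $\log_2|\Omega(v)|+2m$ comparisons without a polynomial time bound. Cardinal et al. (2013) lose a factor $O(\log m)$ with their insertion algorithm. In $O(m^{2.5})$ time, they obtain $15.09\log_2|\Omega(v)|$ or $(1+\varepsilon)\log_2|\Omega(v)|+O_\varepsilon(m)$ comparisons by merging. Haeupler et al. (2024) and Rutschmann (2026) obtain $O(\log|\Omega(v)|)$ comparisons with better running times than ours. These earlier guarantees are deterministic, whereas ours holds in expectation.

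## 7. Conclusion and Future Work

We have shown that, on evidence generated by any neutral model, AMP loses less than one nat per alternative and at most doubles the optimal log-loss. Its large failures require evidence that is arranged in a special way relative to the insertion order. The remaining error is nevertheless linear in $m$, and the Metropolis correction has an exponential relaxation time in the sense of Corollary 12.

Several questions remain. We have not found the best constant in Theorem 7: asymptotically it lies between $1-\gamma$ and $1$, and it is at most $\ln2$ when $\phi=1$. The sharp second-moment bound is proved only for $\phi=1$, and we have no bound on the reverse divergence $\mathrm{KL}(\hat P_v\|P_v)$. Finally, for $\phi<1$ our results assume that AMP is run with the parameters that generated the data. An analysis of AMP inside EM would require bounds for misspecified parameters.
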